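# THE PRICE OF DIMENSION FOR CONDITIONAL DISTANCE CORRELATION UNDER FIXED DESIGNS

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests based on conditional distance correlation lose power as the dimension grows, and Wang et al. (2015) left open how to limit this loss. We study two $p$-dimensional vectors observed at $n$ given values of an $r$-dimensional conditioning variable, which acts on them with smoothness $s$. Suppose that the errors are Gaussian with a constant, well-conditioned covariance and that $p$ is at most polynomial in $n$. Up to a factor $\log^2 n$, the smallest detectable squared conditional distance correlation is then

$$\min\Big\{1,\ \frac1n+\min(p\delta^2,\delta)+\delta\sqrt{p/n}\Big\},\qquad \delta=n^{-2s/r}.$$

The upper bound holds for every design, and the lower bound for separated designs such as grids. Detection thus remains possible until $p$ is about $n^{1+4s/r}$. On separated designs the original statistic, with any bandwidth, any distance exponent and a nonrandom critical value, breaks down beyond $n^{4s/r}$. The gain comes from clipping the singular values of locally differenced distance matrices.

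For $s\le1$, and under moment, eigenvalue, continuity and local design conditions in place of normality, clipping also estimates the conditional distance correlation function consistently when $p=o(n^{1+4s/r})$. On separated designs this exponent cannot be improved.

**Keywords**

Conditional distance correlation; Detection boundary; High dimension; Moment matching; Singular value clipping

## 1. INTRODUCTION

Many studies ask whether two large groups of measurements, such as two sets of gene expressions, remain associated after adjustment for a few covariates. The covariates may act nonlinearly on every measurement. Each adjustment then leaves a small error, and these errors accumulate over the coordinates.

Wang et al. (2015) introduced the conditional distance correlation (CDCor), which vanishes exactly under conditional independence, together with a kernel-weighted test (CDIT). Their theory keeps the dimensions fixed. They reported a steep loss of power in higher dimensions and posed the problem of limiting it. They also left open the choice of the bandwidth and of the exponent $\alpha$ of the distance.

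Without conditioning, the effect of dimension is well understood. Distance covariance behaves like a sum of squared covariances (Zhu et al., 2020). For Gaussian data with well-conditioned covariance, the detection limit for the squared distance correlation is of order $1/n$, whatever the common dimension (Ramdas et al., 2016; Han and Shen, 2021).

With conditioning, some restriction on the null hypothesis is indispensable (Shah and Peters, 2020). Neykov et al. (2021) and Kim et al. (2022) obtained minimax tests for scalar or categorical responses, and Gao et al. (2026) reduced the smoothing bias by local polynomials. In fixed dimension, $n^{-2s/r}$ is the known effect of an $s$-smooth mean on variance estimation over a grid (Wang et al., 2008; Cai et al., 2009). To our knowledge, no detection boundary was available for growing dimension under nonparametric confounding.

We determine this boundary, up to a logarithmic factor, for Gaussian errors on separated designs. Part of the power loss is unavoidable and is caused entirely by conditioning. The rest can be removed, which multiplies the largest workable dimension by at least $n$. No choice of bandwidth or of $\alpha$ achieves this. Our device, capping singular values, was used against dense confounding in linear regression by Ćevid et al. (2020). Our lower bound combines moment matching (Lepski et al., 1999; Wu and Yang, 2016) with the second moment method for spiked matrices (see Perry et al., 2018).

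Section 2 sets out the models and shows where the unclipped statistic breaks down. Section 3 defines a clipped sample CDCor and proves its consistency without normality. Section 4 gives the test, the lower bound and the critical dimension. Section 5 discusses limitations, and the proofs are in the Appendix.

## 2. CONDITIONAL DISTANCE CORRELATION IN GROWING DIMENSIONS

### 2.1 Definition

We condition on the design $z_1,\dots,z_n\in[0,1]^r$. The pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^p$ are independent with laws $P_{z_i}$, where $P_z$ is the law of $(X,Y)$ given $Z=z$. A design is *separated* if its points are at least $n^{-1/r}/2$ apart. Throughout,

$$\delta=n^{-2s/r}.$$

We write $|\cdot|$ for the norm of a vector, and $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Hilbert–Schmidt, operator and nuclear norms. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the fixed parameters $r,s,\alpha,\gamma,K,L,A$, and never on $n$ or $p$.

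Fix $\alpha\in(0,2)$ and assume finite conditional moments of order $\alpha$. Put

$$d(x,x')=p^{1-\alpha/2}|x-x'|^\alpha .$$

The factor $p^{1-\alpha/2}$ does not affect the correlation. There is a measure $w$, with density proportional to $|t|^{-p-\alpha}$, such that $\int(1-\cos\langle t,x\rangle)\,w(dt)=d(x,0)$; see Lemma 2 of Wang et al. (2015).

**Definition 1 (CDCor; Wang et al., 2015)**—With $\phi$ denoting conditional characteristic functions, let

$$\mathscr D^2(X,Y|z)=\iint|\phi_{X,Y|z}(t,t')-\phi_{X|z}(t)\phi_{Y|z}(t')|^2\,w(dt)\,w(dt'),$$

$$\rho^2(z)=\frac{\mathscr D^2(X,Y|z)}{\mathscr D(X,X|z)\,\mathscr D(Y,Y|z)}.$$

We use the Hilbert space form of this definition (Lyons, 2013). The map $\Phi(x)=e^{i\langle\cdot,x\rangle}-1\in L^2(w)$ has real inner products and satisfies $d(x,x')=\frac12|\Phi(x)-\Phi(x')|^2$. Let $m_X(z)$ and $m_Y(z)$ be the means of $\Phi(X)$ and $\Phi(Y)$ under $P_z$. Let $C_{XX}(z)$, $C_{XY}(z)$ and $C_{YY}(z)$ be their covariance operators. Then $\mathscr D^2(X,Y|z)=\|C_{XY}(z)\|^2$.

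### 2.2 Two models

The general model, for $0<s\le1$, consists of three conditions. The first two are also imposed on $Y$.

**(C1)** $|m_X(z)-m_X(z')|^2\le Kp\,|z-z'|^{2s}$.

**(C2)** $\|C_{XX}(z)\|_{\rm op}\le K$ and $\|C_{XX}(z)\|^2\ge p/K$. For independent $X$ and $X'$ drawn at $z$ and $z'$,

$$E\langle\Phi(X)-m_X(z),\Phi(X')-m_X(z')\rangle^4\le Kp^2 .$$

**(C3)** For a fixed $\gamma>0$, each of the three covariance operators satisfies $\|C(z)-C(z')\|\le K\sqrt p\,|z-z'|^\gamma$.

The left side of (C1) is the energy distance between two conditional laws, and the factor $p$ lets $Z$ move every coordinate. Condition (C2) says that the conditional variation is spread over about $p$ directions. The dependence may be nonlinear and may change with $z$.

**Definition 2 (Gaussian model)**—Let $s>0$, $L>0$, $K\ge2$ and $\ell=\lceil s\rceil-1$. The Gaussian model is

$$X_i=\mu(z_i)+U_i,\qquad Y_i=\nu(z_i)+V_i,\qquad (U_i,V_i)\overset{iid}\sim N(0,\Sigma).$$

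The unknown matrix $\Sigma$ has eigenvalues in $[1/K,K]$ and $p\times p$ blocks $\Sigma_{11},\Sigma_{12},\Sigma_{22}$. Every partial derivative $f$ of order $\ell$ of $\mu$ or $\nu$ satisfies $|f(z)-f(z')|\le L\sqrt p\,|z-z'|^{s-\ell}$.

The last requirement holds if each coordinate of $\mu$ and $\nu$ is $s$-Hölder with constant $L$. In this model $\rho(z)=\rho$ does not depend on $z$.

**Lemma 1**—In the Gaussian model, $\rho^2\asymp\|\Sigma_{12}\|^2/p$. If $s\le1$ and $p\ge5$, then (C1)–(C3) hold with $\gamma=s/2$ and a larger constant $K$.

### 2.3 Breakdown of the unclipped statistic

Let $\psi$ be a smooth function supported in the open unit ball, with $\psi(0)=1$. On a separated design, $\sum_i m_i\,\psi(4n^{1/r}(z-z_i))$ takes the value $m_i$ at $z_i$, and its terms have disjoint supports. Hence there is $c_0\in(0,1]$ such that

$$\text{any }m_1,\dots,m_n\text{ with }\max_i|m_i|^2\le c_0p\delta\text{ are the values of an admissible mean.}\tag{1}$$

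Write $d^X_{ij}=d(X_i,X_j)$, and similarly for $Y$. The CDIT is a positive multiple of a weighted average of

$$d_{ijkl}=(d^X_{ij}+d^X_{kl}-d^X_{ik}-d^X_{jl})(d^Y_{ij}+d^Y_{kl}-d^Y_{ik}-d^Y_{jl}).$$

**A Working Example:** Let $\Sigma=I$, $\beta=c_0p\delta$ and $e=p^{-1/2}(1,\dots,1)$. Put $\mu(z_i)=\nu(z_i)=\epsilon_i\sqrt\beta\,e$ with signs $\epsilon_i=\pm1$. Conditional independence holds, and each coordinate moves by only $O(n^{-s/r})$. Yet each factor of $d_{ijkl}$ is shifted on the scale $\beta$, while its random part has scale $\sqrt p$. The shift dominates once $p\delta^2$ is large.

**Theorem 1 (Breakdown)**—Consider the Gaussian model on a separated design, with $p/n^{4s/r}\to\infty$. Let $S$ be an average of the $d_{ijkl}$ over distinct indices with nonnegative weights, and reject when $S>c_n$. The weights and $c_n$ may depend on the design but not on the responses. If the size is at most $0.1$ for all $n$, then the power tends to zero uniformly over the alternatives with $\mu=\nu=0$.

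In the example, the shift is a matrix of rank one, whereas the random part is spread over about $\min(n,p)$ singular directions. This suggests the remedy.

## 3. CLIPPED SAMPLE CONDITIONAL DISTANCE CORRELATION

### 3.1 Definition

For a matrix $M$, let $[M]_\theta$ be obtained by replacing each singular value $\sigma$ with $\min(\sigma,\theta)$.

Take a cube of side $h$ in $[0,1]^r$ that contains $z$ and $n_h\ge8$ design points. Divide it into $\lfloor(n_h/4)^{1/r}\rfloor^r$ congruent subcubes, and form disjoint pairs within each subcube. At most $n_h/4$ points are left over. We can therefore select two disjoint lists of $N=\lfloor n_h/8\rfloor$ pairs.

Let $M^X$ be the $N\times N$ matrix whose entry, for the pair $(i,l)$ of the first list and the pair $(j,k)$ of the second, is

$$-\tfrac12(d^X_{ij}+d^X_{kl}-d^X_{ik}-d^X_{jl}).$$

Define $M^Y$ in the same way.

**Definition 3 (Clipped sample CDCor)**—For $\omega\ge1$ and $\theta=\omega\sqrt{N(N+p)}$, let

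$$\hat\rho^2(z)=\frac{\langle[M^X]_\theta,[M^Y]_\theta\rangle}{\|[M^X]_\theta\|\;\|[M^Y]_\theta\|},$$

with $0/0=0$.

### 3.2 Large sample theory

**Theorem 2 (Consistency)**—Assume (C1)–(C3) and $n_h\ge\max(8,nh^r/K)$. Then

$$E|\hat\rho^2(z)-\rho^2(z)|\lesssim h^\gamma+N^{-1/2}+\omega^{-1}+(\omega\delta)^{1/2}(1+p/N)^{1/4}.$$

**Corollary 1**—Under the assumptions of Theorem 2, suppose that $p=o(n^{1+4s/r})$. If $\omega=1/h\to\infty$ slowly enough, then $\hat\rho^2(z)$ is consistent, uniformly over the model.

Indeed, the last term of the bound is at most a constant times $\{\omega^{1+r/2}\delta\sqrt{1+p/n}\}^{1/2}$. If $p\le n^a$ for some $a<1+4s/r$, then $\omega=1/h=\log n$ works. This choice requires no knowledge of $s$, $\gamma$ or $K$.

## 4. CLIPPED CONDITIONAL INDEPENDENCE TEST

### 4.1 The hypothesis

In the Gaussian model we test $X\perp Y|Z$, that is $\rho=0$, against $\rho^2\ge t$. The *detection boundary* $\rho_*^2$ of a design is the infimum of those $t$ for which some test has size plus maximal type II error at most $0.1$. Put

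$$R=\frac1n+\min(p\delta^2,\delta)+\delta\sqrt{\frac pn}.\tag{2}$$

### 4.2 The contrasts and clipping levels

Let $m-1$ be the dimension of the space of polynomials of degree at most $\ell$ on $\mathbb R^r$. Divide $[0,1]^r$ into $\lfloor(n/(2m))^{1/r}\rfloor^r$ congruent cubes, and form disjoint groups of $m$ design points within each cube. Fewer than $n/2$ points are left over. We can therefore select two disjoint lists of $N=\lfloor n/(4m)\rfloor$ groups.

For each group, choose a unit vector $(c_i)$ such that $\sum c_iq(z_i)=0$ for every polynomial $q$ of degree at most $\ell$. The contrasts $\sum c_iX_i$ and $\sum c_iY_i$ of list $j$ form the rows of $N\times p$ matrices $\mathbf X_j$ and $\mathbf Y_j$. With $C_0=1+3\sqrt K$, set

$$\tau=C_0\sqrt{N+p},\qquad\theta=2C_0^2\sqrt{N(N+p)}.$$

### 4.3 The test and its properties

Let $\tilde{\mathbf X}_j=[\mathbf X_j]_\tau$ and $\tilde{\mathbf Y}_j=[\mathbf Y_j]_\tau$, and define

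$$T_n=\frac1{N^2}\Big\langle[\tilde{\mathbf X}_1\tilde{\mathbf X}_2^\top]_\theta,\ [\tilde{\mathbf Y}_1\tilde{\mathbf Y}_2^\top]_\theta\Big\rangle.\tag{3}$$

This statistic uses only inner products between contrasts. Like the CDIT, it depends on the responses only through their pairwise distances.

**Theorem 3 (Upper bound)**—In the Gaussian model there are constants $C_1,C_2$ such that, for all large $n$, all $p$ and every design, the test $T_n>C_1pR$ has size at most $0.05$. Its power is at least $0.95$ whenever $\rho^2\ge C_2R$. Hence $\rho_*^2\lesssim\min(1,R)$.

**Theorem 4 (Lower bound)**—Fix $A>0$. In the Gaussian model, for all large $n$, all $p\le n^A$ and every separated design,

$$\rho_*^2\gtrsim\min\{1,\ R/\log^2n\}.$$

Table 1 displays the regimes. In the second one, adding dimensions costs nothing further. When $\mu$ and $\nu$ are known to be constant, the same proofs give the boundary $1/n$ for every $p$. All dependence on $p$ is therefore due to conditioning.

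**Table 1.** Order of $\rho_*^2$ on separated designs for $s\le r/2$, up to a factor $\log^2n$

| Dimension | Detection boundary |
|---|---|
| $p\le n^{2s/r}$ | $n^{-1}+p\,n^{-4s/r}$ |
| $n^{2s/r}\le p\le n$ | $n^{-2s/r}$ |
| $n\le p\le n^{1+4s/r}$ | $n^{-2s/r}\sqrt{p/n}$ |
| $n^{1+4s/r}\le p\le n^A$ | $1$ |

**Corollary 2 (Critical dimension)**

- **i.** In the Gaussian model, if $p=o(n^{1+4s/r})$, then $\rho_*\to0$ uniformly over designs.
- **ii.** If $n^{1+4s/r}\log^4n\le p\le n^A$ and the design is separated, then $\rho_*$ is bounded away from zero.
- **iii.** In the setting of (ii) with $s\le1$, no estimator of $\rho^2(z)$ is uniformly consistent under (C1)–(C3) with $\gamma=s/2$ and $K$ large enough.

Parts (i) and (ii) follow from (2) and Theorems 3 and 4. By Lemma 1, a uniformly consistent estimator would give a test that contradicts (ii), which proves (iii). Thus the exponent in Corollary 1 is optimal.

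## 5. DISCUSSION

After local differencing, the confounding that remains in a distance matrix has a small nuclear norm. It can outweigh the dependence only by concentrating in relatively few singular directions, and clipping removes this concentration. Theorem 4 shows that what survives clipping cannot be removed by any method, apart from a logarithmic factor. For instance, take four covariates with Lipschitz effects. The unclipped statistic fails when $p\gg n$, while the clipped one works for $p=o(n^2)$.

The lower bound concerns separated designs. If the $Z_i$ are random, Theorems 2 and 3 apply conditionally. Independent sampling, however, produces unusually close pairs, which are known to improve rates in fixed dimension (Shen et al., 2020; Aronow and Lopatto, 2026). At the end of A.5 we show that Theorem 4 holds for a suitable i.i.d. design with $\delta^2$ in place of $\delta$. For the least favorable law of $Z$, the critical exponent therefore lies between $1+4s/r$ and $1+8s/r$. We have not determined it.

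Other limitations remain. The bounds on $\rho_*^2$ differ by $\log^2n$. The full boundary is proved only for Gaussian errors with constant covariance and equal dimensions. The test requires $s$, $K$ and $L$, and its constants are conservative. Finally, Theorem 1 does not cover critical values obtained by the bootstrap.

## APPENDIX A. TECHNICAL DETAILS

We use four standard facts. See Vershynin (2018) for (F2) and (F3), and Laurent and Massart (2000, Lemma 1) for (F4).

- **(F1)** If $W$ is Gaussian with covariance at most $KI$, then $\mathrm{Var}f(W)\le K\,E|\nabla f(W)|^2$. This is the Gaussian Poincaré inequality.
- **(F2)** An $N\times p$ standard Gaussian matrix has operator norm above $\sqrt N+\sqrt p+t$ with probability at most $2e^{-t^2/2}$.
- **(F3)** For $k\le p$, a $p\times k$ matrix with independent uniform entries $\pm p^{-1/2}$ has operator norm at most an absolute constant $C_*$, with probability at least $1-2e^{-p}$.
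- **(F4)** If $W\sim N(0,\Gamma)$, then $P(|W|^2>2\,\mathrm{tr}\,\Gamma+3x\|\Gamma\|_{\rm op})\le e^{-x}$.

**Lemma 2**—For matrices $M,H,Q$ of the same size,

$$\|[M+H+Q]_\theta-[M]_\theta\|^2\le2\|H\|^2+4\theta\|Q\|_* .$$

*Proof.* Clipping is the Euclidean projection onto the convex set $\{\|\cdot\|_{\rm op}\le\theta\}$. It is therefore 1-Lipschitz, so $\|[M+H]_\theta-[M]_\theta\|\le\|H\|$. It is also firmly nonexpansive. Hence $\Delta=[M+H+Q]_\theta-[M+H]_\theta$ satisfies

$$\|\Delta\|^2\le\langle\Delta,Q\rangle\le\|\Delta\|_{\rm op}\|Q\|_*\le2\theta\|Q\|_* .$$

The triangle inequality finishes the proof. ∎

### A.1 Proof of Lemma 1

**Step 1: the order of $\rho^2$.** For $G\sim N(0,I_p)$ and $\kappa>0$,

$$\int(1-e^{-\kappa|t|^2})\,w(dt)=p^{1-\alpha/2}(2\kappa)^{\alpha/2}E|G|^\alpha .$$

Differentiate in $\kappa$, and use rotation invariance and $E|G|^\alpha\asymp p^{\alpha/2}$. For fixed $\kappa$ this gives

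$$\int tt^\top e^{-\kappa|t|^2}w(dt)=c_\kappa I,\qquad c_\kappa\asymp1.\tag{A.1}$$

The integrand in Definition 1 is $(e^{-q_1}-e^{-q_0})^2$, where $q_1-q_0=t^\top\Sigma_{12}t'$. Both quadratic forms lie between $(|t|^2+|t'|^2)/(2K)$ and $K(|t|^2+|t'|^2)/2$. The mean value theorem and (A.1) give $\mathscr D^2(X,Y|z)\asymp\|\Sigma_{12}\|^2$. The lower bound uses only an upper bound on $q_0$ and $q_1$. It therefore also gives $\mathscr D^2(X,X|z)\gtrsim\|\Sigma_{11}\|^2\gtrsim p$.

Let $W$ be Gaussian with covariance eigenvalues in $[1/K,2K]$ and $|EW|^2\lesssim p$. Then $E|W|^2\asymp p$ and $E(|W|^2-E|W|^2)^4\lesssim p^2$. Since $|x^{\alpha/2}-1|\le|x-1|$ for $x\ge0$,

$$E\{d(W,0)-p^{1-\alpha/2}(E|W|^2)^{\alpha/2}\}^4\lesssim p^2.\tag{A.2}$$

The inner product in (C2) is minus the doubly centered version of $d(X,X')$. By (A.2), its fourth moment is $O(p^2)$ when $z=z'$, and for all $z,z'$ when $s\le1$. In particular $\mathscr D^2(X,X|z)\lesssim p$. The same holds for $Y$, and the first claim follows.

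**Step 2: the remaining conditions.** Let $s\le1$, $p\ge5$ and $a=\mu(z)-\mu(z')$. By (A.1),

$$|m_X(z)-m_X(z')|^2\le\int\langle t,a\rangle^2e^{-|t|^2/K}w(dt)\lesssim|a|^2,$$

which gives (C1).

Put $g(x)=d(x,0)$, so that $\|\nabla^2g(x)\|_{\rm op}\le2p^{1-\alpha/2}|x|^{\alpha-2}$. Let $W$ be Gaussian with any mean and covariance at least $I/K$. Anderson's inequality gives $E|W|^{-4}\le K^2/\{(p-2)(p-4)\}$. Hence

$$E\|\nabla^2g(W)\|_{\rm op}^2\lesssim1.\tag{A.3}$$

The norm $\|C_{XX}(z)\|_{\rm op}$ is the supremum of $-E\{f(U)f(U')g(U-U')\}$ over $Ef(U)=0$ and $Ef(U)^2=1$, where $U'$ is an independent copy of $U$. Let $\bar g(u)=E\{f(U)g(U-u)\}$. For a unit vector $v$, the Cauchy–Schwarz inequality, (F1) and (A.3) give

$$\langle v,\nabla\bar g(u)\rangle^2\le\mathrm{Var}\langle v,\nabla g(U-u)\rangle\lesssim1 .$$

A second use of (F1) gives $|E\{f(U')\bar g(U')\}|\lesssim1$. This completes (C2).

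Let $k_a$ and $l_b$ be the doubly centered versions of $g(U-U'+a)$ and $g(V-V'+b)$, where $b=\nu(z)-\nu(z')$. Then

$$\|C_{XY}(z)-C_{XY}(z')\|^2=2E(k_0l_0-k_al_b).$$

By (F1) and (A.3),

$$E(k_a-k_0)^2\le\mathrm{Var}\{g(U-U'+a)-g(U-U')\}\lesssim|a|^2,$$

and likewise for $l_b$. All four kernels have second moments $O(p)$. The squared norm above is thus $O(\sqrt p\,(|a|+|b|))=O(p|z-z'|^s)$. The operators $C_{XX}$ and $C_{YY}$ are treated identically, and (C3) follows. ∎

### A.2 Proof of Theorem 1

Draw the signs in the working example independently and uniformly. Let

$$\kappa=p^{1-\alpha/2}\{(2p+4\beta)^{\alpha/2}-(2p)^{\alpha/2}\}\asymp p\delta,$$

so that $\kappa^2/p\to\infty$. By (A.2), $d^X_{ij}$ equals a constant minus $\kappa\epsilon_i\epsilon_j/2$, plus an error of $L^2$ norm $O(\sqrt p)$. The same holds for $d^Y_{ij}$. Both factors of $d_{ijkl}$ therefore equal $-\kappa(\epsilon_i-\epsilon_l)(\epsilon_j-\epsilon_k)/2$ up to such an error.

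It follows that $E|S-4\kappa^2\bar I|=o(\kappa^2)$, where $\bar I$ is the weighted average of the indicators $I(\epsilon_i\ne\epsilon_l,\ \epsilon_j\ne\epsilon_k)$. Since $0\le\bar I\le1$ and $E\bar I=1/4$, we have $P(\bar I\ge1/8)\ge1/7$. Thus $P(S>\kappa^2/4)\ge1/7-o(1)$ under a mixture of null laws. The size constraint forces $c_n\ge\kappa^2/4$ for large $n$.

If $\mu=\nu=0$, then (A.2) gives $E|S|\lesssim p$. By Markov's inequality the power is $O(p/\kappa^2)$, which tends to zero. ∎

### A.3 Proof of Theorem 2

Paired points are within $O(n^{-1/r})$ of each other. For the $u$th pair $(i,l)$ of the first list, write

$$\{\Phi(X_i)-\Phi(X_l)\}/\sqrt2=a_u+\xi_u,\qquad E\xi_u=0 .$$

By (C1), $|a_u|^2\lesssim p\delta$. The covariance of $\xi_u$ is $C_u=\{C_{XX}(z_i)+C_{XX}(z_l)\}/2$. Use primes for the second list. Then $M^X_{uv}=\langle a_u+\xi_u,a_v'+\xi_v'\rangle$, so $M^X=F_0+H+Q$ with

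$$F_0=(\langle\xi_u,\xi_v'\rangle),\qquad H=(\langle a_u,\xi'_v\rangle+\langle\xi_u,a'_v\rangle),\qquad Q=(\langle a_u,a_v'\rangle).$$

**Step 1: clipping recovers $F_0$.** The operator norm bound in (C2) gives $E\|H\|^2\lesssim N^2p\delta$. Also

$$\|Q\|_*\le\Big(\sum_u|a_u|^2\sum_v|a_v'|^2\Big)^{1/2}\lesssim Np\delta .$$

Expand $E\,\mathrm{tr}\{(F_0F_0^\top)^2\}$ over the indices $u,\tilde u,v,\tilde v$. A term with $u\ne\tilde u$ and $v\ne\tilde v$ equals $\mathrm{tr}(C_uC'_vC_{\tilde u}C'_{\tilde v})$. This is $O(p)$, because (C2) bounds the operator norms by $K$ and the squared Hilbert–Schmidt norms by $\sqrt Kp$. There are at most $2N^3$ other terms, and each is $O(p^2)$ by Hölder's inequality. Since $(\sigma-\theta)_+^2\le\sigma^4/\theta^2$,

$$E\|[F_0]_\theta-F_0\|^2\lesssim N^3p(N+p)/\theta^2=N^2p/\omega^2 .$$

Lemma 2 now gives

$$\frac{E\|[M^X]_\theta-F_0\|^2}{N^2p}\lesssim e_n^2,\qquad e_n^2=\omega^{-2}+\omega\delta\sqrt{1+p/N}.\tag{A.4}$$

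The same holds for $M^Y$ and its noise part $G_0$. We may assume $e_n\le1$, since $|\hat\rho^2-\rho^2|\le2$.

**Step 2: the noise parts estimate the CDCov.** The mean of $\langle F_0,G_0\rangle/N^2$ is the inner product of the averages of $C_{XY}$ over the two lists. We have $\|C_{XY}\|^2\le\|C_{XX}\|\,\|C_{YY}\|\lesssim p$. By (C3), this mean is therefore $\mathscr D^2(X,Y|z)+O(ph^\gamma)$.

Each of the $N^2$ summands has second moment $O(p^2)$. Two summands are independent unless they share a row or a column. The variance is thus $O(p^2/N)$. Combining this with (A.4) and $E\|F_0\|^2+E\|G_0\|^2\lesssim N^2p$ gives

$$E\left|\frac{\langle[M^X]_\theta,[M^Y]_\theta\rangle}{N^2p}-\frac{\mathscr D^2(X,Y|z)}p\right|\lesssim h^\gamma+N^{-1/2}+e_n .$$

The same bound holds for $(X,X)$ and $(Y,Y)$, whose targets lie in $[1/K,\sqrt K]$. The ratio defining $\hat\rho^2$ is bounded, and it is Lipschitz on a fixed neighborhood of the three targets. The theorem follows. ∎

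### A.4 Proof of Theorem 3

Write $\mathbf X_j=\mathbf A_j+\mathbf U_j$ and $\mathbf Y_j=\mathbf B_j+\mathbf V_j$. The rows of $(\mathbf U_j,\mathbf V_j)$, $j=1,2$, are independent $N(0,\Sigma)$ vectors. By Taylor's theorem, $\|\mathbf A_j\|^2$ and $\|\mathbf B_j\|^2$ are at most $N\beta$, where in this proof $\beta=Cp\delta$.

Let $\varepsilon=\|\Sigma_{12}\|$, and put

$$\eta^2=\begin{cases}p/N+\min(\beta,\beta^2),&p\le N,\\ p/N+\beta\sqrt{p/N},&p>N.\end{cases}$$

We show that, for large $n$,

$$P\{|T_n-\varepsilon^2|\le C(\eta^2+\varepsilon\eta)\}\ge0.95.\tag{A.5}$$

The theorem then follows from $\eta^2\lesssim pR$ and Lemma 1.

By (F2), each $\mathbf U_j$ and $\mathbf V_j$ has operator norm at most $3\sqrt{K(N+p)}$, except with probability $2e^{-(N+p)/2}$.

**Step 1: $p\le N$.** Here $\tau^2\le\theta$, so the outer clipping is inactive. Thus $T_n=\langle S_1,S_2\rangle$, with independent matrices $S_j=\tilde{\mathbf X}_j^\top\tilde{\mathbf Y}_j/N$. Suppose that

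$$\|ES_j-\Sigma_{12}\|\lesssim\eta,\qquad\mathrm{Var}\langle S_j,M\rangle\lesssim\|M\|^2/N\quad\text{for all }M.\tag{A.6}$$

Then $|ET_n-\varepsilon^2|\lesssim\eta^2+\varepsilon\eta$. Since the $S_j$ have $p^2$ entries,

$$\mathrm{Var}\,T_n\lesssim p^2/N^2+(\varepsilon^2+\eta^2)/N .$$

Chebyshev's inequality gives (A.5). It remains to verify (A.6).

Let $\beta>1$. The map $(\mathbf X_j,\mathbf Y_j)\mapsto S_j$ has Lipschitz constant at most $2\tau/N\lesssim N^{-1/2}$, so (F1) gives the variance bound. Removing $\mathbf A_j$ and $\mathbf B_j$ changes $S_j$ by $O(\sqrt\beta)$. The resulting matrix equals $\mathbf U_j^\top\mathbf V_j/N$ outside an event of probability $O(e^{-N/2})$. By the Cauchy–Schwarz inequality, its mean is $\Sigma_{12}+o(1)$. This proves (A.6).

Let $\beta\le1$. Then $\|\mathbf A_j\|_{\rm op}$ and $\|\mathbf B_j\|_{\rm op}$ are at most $\sqrt N$, and with probability tending to one no clipping occurs. It suffices to verify (A.6) for $\mathbf X_j^\top\mathbf Y_j/N$. Its bias is $\mathbf A_j^\top\mathbf B_j/N$, of norm at most $\beta$. The variance bound follows from (F1) and $E\|\mathbf X_j\|_{\rm op}^2+E\|\mathbf Y_j\|_{\rm op}^2\lesssim N$.

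**Step 2: $p>N$.** Let $F$ and $G$ be the two clipped matrices in (3). Each has norm at most $\theta\sqrt N$ and is a $2\tau$-Lipschitz function of the data. So $T_n$ has Lipschitz constant $O(\tau\theta\sqrt N/N^2)=O(p/N)$, and (F1) gives $\mathrm{Var}\,T_n\lesssim\eta^4$.

For the mean, put $F_0=\mathbf U_1\mathbf U_2^\top$ and $G_0=\mathbf V_1\mathbf V_2^\top$. Write $\tilde{\mathbf X}_j=\mathbf U_j+\mathbf A_j'$. Since clipping is 1-Lipschitz,

$$E\|\mathbf A_j'\|^2\le2N\beta+2E\|[\mathbf U_j]_\tau-\mathbf U_j\|^2\lesssim N\beta+1 .$$

The matrix $\mathbf A_1'$ is independent of $\mathbf U_2$, and $\mathbf A_2'$ is independent of $\mathbf U_1$. Therefore

$$E\|\mathbf A_1'\mathbf U_2^\top+\mathbf U_1\mathbf A_2'^\top\|^2\lesssim N(N\beta+1),\qquad E\|\mathbf A_1'\mathbf A_2'^\top\|_*\lesssim N\beta+1 .$$

Given $\mathbf U_2$, the rows of the $N\times N$ matrix $F_0$ are independent centered Gaussian vectors with a common covariance at most $K\|\mathbf U_2\|_{\rm op}^2I$. By (F2), $\|F_0\|_{\rm op}\le9K\sqrt{N(N+p)}\le\theta$ except with probability $O(e^{-N/2})$. As $E\|F_0\|^4\lesssim N^4p^2$, we obtain $E\|[F_0]_\theta-F_0\|^2\lesssim Np$. Lemma 2 yields

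$$E\|F-F_0\|^2\lesssim\theta(N\beta+1)+Np\lesssim N^2\eta^2,\tag{A.7}$$

and likewise for $G-G_0$.

Now expand

$$\langle F,G\rangle=\langle F_0,G_0\rangle+\langle F-F_0,G_0\rangle+\langle F_0,G-G_0\rangle+\langle F-F_0,G-G_0\rangle .$$

The first term has mean $N^2\varepsilon^2$. By (A.7), the last has mean $O(N^2\eta^2)$.

In the second term, $F-F_0$ is a function of $(\mathbf U_1,\mathbf U_2)$. When taking its mean, we may replace $G_0$ by

$$E(G_0|\mathbf U_1,\mathbf U_2)=\mathbf U_1HH^\top\mathbf U_2^\top,\qquad H=\Sigma_{11}^{-1}\Sigma_{12}.$$

This matrix has expected squared norm at most $K^2N^2\|HH^\top\|^2\lesssim N^2\varepsilon^2$. By (A.7), the second term has mean $O(N^2\varepsilon\eta)$, and by symmetry so does the third. Thus $|ET_n-\varepsilon^2|\lesssim\eta^2+\varepsilon\eta$, and (A.5) follows. ∎

### A.5 Proof of Theorem 4

Let $\beta=c_0p\delta$ and $\Lambda=\sqrt{p/n}$, so that

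$$pR\asymp\Lambda^2+\min(\beta,\beta^2)+\beta\Lambda .$$

For each term we construct a null prior and an alternative prior whose data laws are within $1/4$ in total variation. Each prior gives probability at least $0.95$ to its hypothesis. Every test then has total error above $0.1$. By Lemma 1, it suffices to bound $\varepsilon^2=\|\Sigma_{12}\|^2$ from below under the alternative.

By (1) and (F4), independent $N(0,\Gamma)$ vectors are admissible values of $(\mu(z_i),\nu(z_i))$ with probability $1-o(1)$, provided that

$$2\,\mathrm{tr}\,\Gamma+9\|\Gamma\|_{\rm op}\log n\le\beta.\tag{A.8}$$

**Step 1: $\varepsilon^2\gtrsim\Lambda^2$.** This is the unconditional rate of Ramdas et al. (2016), and we include a short proof. Let $\mu=\nu=0$ and $\Sigma_{11}=\Sigma_{22}=I$. Compare $\Sigma_{12}=0$ with $\Sigma_{12}=\sqrt x\,O$, where $x=c/n$ and $O$ is a uniform signed permutation matrix.

The second moment of the likelihood ratio is $E\det(I-xO)^{-n}$. A cycle of length $j$ contributes a factor $1\pm x^j$ to the determinant, with independent uniform signs. The second moment is therefore $E\prod_jg_j^{N_j}$, where $N_j$ counts the cycles of length $j$ and

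$$g_j=\tfrac12\{(1-x^j)^{-n}+(1+x^j)^{-n}\}\in[1,\ 1+Cn^2x^{2j}].$$

The joint factorial moments of the $N_j$ are at most those of independent Poisson variables with means $1/j$. Hence the second moment is at most $\exp\{\sum_j(g_j-1)/j\}\le e^{Cc^2}$. A small $c$ gives the claim, with $\varepsilon^2=cp/n$.

**Step 2: $\varepsilon^2\gtrsim\min(\beta,\beta^2)/\log^2n$.** Let $e_j$ be the coordinate vectors of $\mathbb R^p$, and put $\Gamma=\lambda\sum_{j\le k}(e_j,e_j)(e_j,e_j)^\top$ with $\lambda\le1/2$. The alternative has zero means and $\Sigma=I+\Gamma$, so $\varepsilon^2=k\lambda^2$. The null has $\Sigma=I$ and independent $N(0,\Gamma)$ means. The two data laws coincide.

Condition (A.8) reads $\lambda(4k+18\log n)\le\beta$. If $\beta\le20\log n$, take $k=1$ and $\lambda=\beta/(40\log n)$. Otherwise take $k=\lfloor\beta/4\rfloor$ and $\lambda=1/2$, which gives the stronger bound $\varepsilon^2\gtrsim\beta$.

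**Step 3: reduction for the last term.** It remains to reach

$$\varepsilon^2\gtrsim\min\{p,\ \beta\Lambda/\log^2n\}.\tag{A.9}$$

Three cases are already covered.

- If $\Lambda\le1$, then $\beta\Lambda\le\Lambda^2+\min(\beta,\beta^2)$, and Steps 1 and 2 suffice.
- If $\beta<\Lambda\log^2n$, then Step 1 suffices.
- If $\beta\ge\Lambda\log^2n$ and $1<\Lambda\le C\log^2n$, then the stronger bound of Step 2 suffices.

We may thus assume $\beta\ge\Lambda\log^2n$ and $\Lambda>C\log^2n$, with $C$ as large as needed. Set

$$D=\Lambda/8,\qquad J=\lceil\log_2(np)\rceil\asymp\log n,\qquad\lambda_0=1/(2C_*^2).$$

We choose $C$ so that $\lambda_0<D/J^2$. The plan is to imitate many weak directions of dependence by a few strong directions of confounding.

**Step 4: two laws with matching moments.** Let $\mathcal I=[D/J^2,D]$. By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $J$ satisfies

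$$|q(\lambda_0)|\le\Big(\frac{J+1}{J-1}\Big)^J\max_{\mathcal I}|q|\le9\max_{\mathcal I}|q| .$$

The Hahn–Banach and Riesz theorems give a signed measure $\sigma_0$ on $\mathcal I$, of total variation at most 9, such that $\int q\,d\sigma_0=q(\lambda_0)$ for all such $q$. Put $\sigma(d\lambda)=(\lambda_0/\lambda)^2\sigma_0(d\lambda)$. Then

$$\int\lambda^j\,d\sigma=\lambda_0^j\quad(2\le j\le J),\qquad|\sigma|(\mathcal I)\le9,\qquad\int\lambda\,d|\sigma|\lesssim J^2/D.\tag{A.10}$$

Let $Q_\lambda^+$ put unit masses at $(\lambda,\lambda)$ and $(0,0)$. Let $Q_\lambda^-$ put unit masses at $(\lambda,0)$ and $(0,\lambda)$. Write $\sigma=\sigma_+-\sigma_-$ and $M=2+2|\sigma|(\mathcal I)\le20$. Define probability laws on $[0,D]^2$ by

$$M\pi_1=Q^+_{\lambda_0}+\int Q^-_\lambda\,d\sigma_++\int Q^+_\lambda\,d\sigma_-,$$

$$M\pi_0=Q^-_{\lambda_0}+\int Q^+_\lambda\,d\sigma_++\int Q^-_\lambda\,d\sigma_- .$$

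The integral of $a^ib^j$ against $Q_\lambda^+-Q_\lambda^-$ is $\lambda^{i+j}$ if $i,j\ge1$, and zero otherwise. By (A.10), $\pi_0$ and $\pi_1$ have the same moments up to total degree $J$.

**Step 5: the data laws are close.** For $\iota\in\{0,1\}$, define a random $n\times2p$ matrix

$$S^{(\iota)}=u\,y^\top,\qquad y=(\sqrt a\,v,\ \sqrt b\,\tilde v).$$

Here $(a,b)\sim\pi_\iota$ and $u\sim N(0,I_n)$, while $v$ and $\tilde v$ are uniform on $\{\pm p^{-1/2}\}^p$. All are independent. Let $\Xi$ be an independent standard Gaussian matrix. Under prior $\iota$, the data matrix is $\Xi$ plus $k$ independent copies $u_ty_t^\top$ of $S^{(\iota)}$, where

$$k=\lfloor\min(p,\ c\beta D/J^2)\rfloor .$$

The assumptions of Step 3 imply $k\to\infty$.

Replace the copies one at a time. Adding an independent matrix cannot increase total variation. The distance between the data laws is therefore at most $k\,\mathrm{TV}(\Xi+S^{(0)},\Xi+S^{(1)})$.

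To bound this single-step distance, condition $u$ on $|u|^2\le2n$, at a cost of $O(e^{-n/8})$. Let $\mathcal L_\iota$ be the resulting likelihood ratio of $\Xi+S^{(\iota)}$ with respect to $\Xi$. Take independent $S$ and $S'$ with given strengths $(a,b)$ and $(a',b')$. Put $\zeta=\langle v,v'\rangle$ and $\tilde\zeta=\langle\tilde v,\tilde v'\rangle$. Odd moments of $\zeta$ and $\tilde\zeta$ vanish, so

$$Ee^{\langle S,S'\rangle}=\sum_{i,j\ge0}\kappa_{ij}(aa')^i(bb')^j,\qquad\kappa_{ij}=\frac{E\langle u,u'\rangle^{2i+2j}\,E\zeta^{2i}\,E\tilde\zeta^{2j}}{(2i)!\,(2j)!}\ge0 .$$

Rotation invariance and $|u|^2,|u'|^2\le2n$ give $Ee^{t\langle u,u'\rangle}\le e^{2nt^2}$. The variable $2D(\zeta+\tilde\zeta)$ is sub-Gaussian with variance proxy $8D^2/p=1/(8n)$. Setting all four strengths equal to $2D$, we obtain

$$\sum_{i,j}\kappa_{ij}(2D)^{2i+2j}\le E\exp\big[2n\{2D(\zeta+\tilde\zeta)\}^2\big]\le\sqrt2 .$$

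This also justifies termwise integration. By Step 4,

$$E(\mathcal L_1-\mathcal L_0)^2=\sum_{i+j>J}\kappa_{ij}\Big\{\int a^ib^j\,d(\pi_1-\pi_0)\Big\}^2\le\sum_{i+j>J}\kappa_{ij}D^{2i+2j}\le\sqrt2\cdot4^{-J}.$$

The distance between the data laws is thus $O(p2^{-J}+pe^{-n/8})=o(1)$.

**Step 6: the priors lie in the model.** Call copy $t$ *weak* if $\max(a_t,b_t)\le\lambda_0$, and *strong* otherwise. Condition on all the $y_t$, and on $u_t$ for the strong copies. The rows of the data are then independent Gaussian vectors, with means $\sum_{\rm strong}u_{ti}y_t$ and common covariance

$$\Sigma=I+\sum_{\rm weak}y_ty_t^\top .$$

Given only the $y_t$, the means are independent $N(0,\Gamma)$ vectors, where $\Gamma=\sum_{\rm strong}y_ty_t^\top$.

We have $yy^\top\preceq2\,\mathrm{diag}(a\,vv^\top,\ b\,\tilde v\tilde v^\top)$. By (F3), with probability $1-o(1)$, both $I\preceq\Sigma\preceq2I$ and $\|\Gamma\|_{\rm op}\le2C_*^2D$ hold. The latter bound is $o(\beta/\log n)$. By (A.10),

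$$E\,\mathrm{tr}\,\Gamma\lesssim kJ^2/D\le c\beta .$$

For small $c$, Markov's inequality shows that (A.8) holds with probability at least $0.99-o(1)$. The means are then admissible with probability $1-o(1)$.

Under $\pi_0$, every weak copy has $a_tb_t=0$, so $\Sigma_{12}=0$.

Under $\pi_1$, the nonzero weak copies have $a_t=b_t=\lambda_0$. Their number $k_1$ is binomial with parameters $k$ and $1/M\ge1/20$. Summing over these copies,

$$\|\Sigma_{12}\|^2/\lambda_0^2=k_1+\sum_{t\ne t'}\langle v_t,v_{t'}\rangle\langle\tilde v_t,\tilde v_{t'}\rangle .$$

The last sum has mean zero and variance at most $2k^2/p^2\le2$. Hence $\varepsilon^2\ge\lambda_0^2k/40$ with probability $1-o(1)$. This proves (A.9) and the theorem. ∎

**Independent sampling.** Let the $Z_i$ be i.i.d. and uniform on a regular grid with $\lceil(100n^2)^{1/r}\rceil^r$ points. On this grid, (1) holds with $\delta^2$ in place of $\delta$ and a smaller $c_0$. Draw the random means of Steps 2 and 6 at every grid point. Condition (A.8) still suffices, because (F4) then fails with probability at most $n^{-3}$ per point.

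With probability at least $0.99$ the $Z_i$ are distinct, and the data then have the laws analyzed above. Theorem 4 therefore holds for this random design with $\delta^2$ in place of $\delta$.
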